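# The Top-k Threshold: Optimal Tolerance-Constrained Learning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classifiers must keep their false-positive rate below a tolerance $\tau$. Training under this constraint is NP-hard, so methods such as $\tau$-FPL replace a quantile of the negative scores by the mean of their top $\tau$ fraction. We show that this relaxation marks the exact limit of polynomial-time linear classification. Suppose that some linear scorer has score distributions at least as good as a given pair, and that we want false-positive rate $\tau<1/2$ and false-negative rate $\beta$. If the mean of the top $\tau$ fraction of negative scores is below the mean of the bottom $\beta$ fraction of positive scores, the relaxation succeeds. If it is above, the problem is NP-hard. This holds for every pair of distributions with finite means. We also determine the optimal polynomial-time guarantees for AUC and partial AUC. For small $\tau$ the threshold persists when the scores are promised to be Gaussian, and efficiency then multiplies the false-negative rate by a factor that tends to $e$ as that rate tends to zero.

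## 1. Introduction

In applications such as fraud detection and disease screening, false alarms have a fixed budget, and a classifier is judged by how many positives it finds within that budget. This is Neyman–Pearson classification. For linear classifiers its statistical side is well developed (Scott and Nowak, 2005; Huang, 2026). The obstacle is computation, because the empirical problem is NP-hard.

Efficient approaches fall into three groups. *Cost-sensitive methods* minimize a weighted error and tune the weights (Davenport et al., 2010), but they do not enforce the constraint directly. *Plug-in methods* threshold an estimated likelihood ratio (Tong, 2013), and they need regularity of the class densities. *Safe convex relaxations* replace the constraint by a stronger convex one (Rigollet and Tong, 2011). In this group, Zhang et al. (2018) proposed $\tau$-FPL, which compares each positive with the mean of the top-scoring negatives. They proved that this bound is tighter than the one obtained by putting a convex surrogate into the constraint. Their experiments also show that it is conservative: training at $2\tau$ often works better than training at $\tau$. Non-convex local methods have been proposed to reduce such losses (Gasso et al., 2011; Hong et al., 2014). To our knowledge, it has remained open whether any efficient method can *guarantee* more.

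In this paper, we answer this question for guarantees expressed through the score distributions of a good linear scorer. The problem is easy on one side of the condition under which the top-$k$ relaxation works, and NP-hard on the other (Theorem 1). More generally, polynomial time can match every tail mean of the good scorer, but it cannot be made to match more. This gives the optimal guarantees for AUC and partial AUC (Theorem 2). At small tolerances, the threshold survives two-sided knowledge of the score distributions in two natural models (Theorem 3).

## 2. From a Convex Relaxation to a Computational Threshold

In this section, we derive the guarantee of the top-$k$ relaxation and then state that it is optimal.

A data set consists of multisets $\mathcal S_+,\mathcal S_-\subset\mathbb Q^d$ of sizes $m$ and $n$. For $w\in\mathbb R^d$, let $Z_w^\pm$ be the score $w^\top x$ of a uniformly random $x\in\mathcal S_\pm$. The halfspace $(w,b)$ accepts $x$ if $w^\top x>b$. Its rates are
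$$\mathrm{FPR}=\Pr(Z_w^->b),\qquad \mathrm{TPR}=\Pr(Z_w^+>b),\qquad \mathrm{FNR}=1-\mathrm{TPR}.$$

Let $Z$ have finite mean and non-increasing quantile function $q$. The means of its top and bottom $u$ fractions are
$$T_u(Z)=\frac1u\int_0^u q,\qquad B_u(Z)=\frac1u\int_{1-u}^1 q .$$
We use the same notation for laws. The quantity $T_u$ is the conditional value-at-risk. If $u<1$ or $Z$ is bounded, then (Rockafellar and Uryasev, 2002)
$$T_u(Z)=\min_a\Big\{a+\tfrac1u\mathbb E[Z-a]_+\Big\},\qquad B_u(Z)=\max_c\Big\{c-\tfrac1u\mathbb E[c-Z]_+\Big\}.\tag{1}$$

**Definition 1.** A *profile* is a pair $\mu=(\mu_-,\mu_+)$ of laws on $\mathbb R$ with finite means. A vector $w$ *meets* $\mu$ if, for all $t$,
$$\Pr(Z_w^->t)\le\mu_-\big((t,\infty)\big),\qquad \Pr(Z_w^+<t)\le\mu_+\big((-\infty,t)\big).$$
We take $\mu_-$ bounded below and $\mu_+$ bounded above, since no finite data set could meet the profile otherwise. A law or profile is *simple* if it has finitely many atoms, with rational locations and masses.

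**Definition 2.** The tolerance-constrained learning problem $\mathrm{TCL}(\mu,\tau,\beta)$ is the following. Given a data set on which some unknown $w^*$ meets $\mu$, find a halfspace with $\mathrm{FPR}\le\tau$ and $\mathrm{FNR}\le\beta$.

We call such a problem NP-hard if a polynomial-time algorithm for it would imply P = NP.

Let $k=\lfloor\tau n\rfloor+1$. The top-$k$ relaxation of Zhang et al. (2018), here with the hinge loss and without regularization, is
$$\min_w\ \mathbb E\big[1-Z_w^++T_{k/n}(Z_w^-)\big]_+ .\tag{2}$$
By (1) it is a linear program. We use its solution with the threshold $b=T_{k/n}(Z_w^-)$.

**Proposition 1.** *The output of (2) has $\mathrm{FPR}\le\tau$. If some $w^*$ meets $\mu$ and $T_\tau(\mu_-)<B_\beta(\mu_+)$, it also has $\mathrm{FNR}<\beta$.*

*Proof.* At most $k-1\le\tau n$ negative scores exceed the mean of the top $k$. The FNR is at most the objective value. Put $t=T_\tau(\mu_-)$ and let $Z\sim\mu_+$. Since $k/n>\tau$, we have $T_{k/n}(Z^-_{w^*})\le t$. By (1), some $c$ satisfies $\mathbb E[c-Z]_+<\beta(c-t)$, and in particular $c>t$. The objective at $w^*/(c-t)$ is at most $\mathbb E[c-Z]_+/(c-t)<\beta$. ∎

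The condition in Proposition 1 is much stronger than what $w^*$ itself needs, which is only a comparison of quantiles. Our main result is that an efficient algorithm needs the stronger condition.

**Theorem 1.** *Fix a profile $\mu$ and rationals $\tau,\beta\in(0,1)$ with $\min\{\tau,\beta\}<1/2$.*

*(a) If $T_\tau(\mu_-)<B_\beta(\mu_+)$, then (2) solves $\mathrm{TCL}(\mu,\tau,\beta)$ in polynomial time.*

*(b) If $T_\tau(\mu_-)>B_\beta(\mu_+)$, then $\mathrm{TCL}(\mu,\tau,\beta)$ is NP-hard. It remains so if the output may be a union of any fixed number of halfspaces (when $\tau<1/2$), or an intersection of any fixed number of halfspaces (when $\beta<1/2$).*

The theorem has the following consequences.

- One program, which does not know $\mu$, is optimal for every profile. This holds even against algorithms designed for that profile, and against detection cascades of any fixed length when $\beta<1/2$.
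- The surrogate value is exactly what can be achieved. If $\tau<1/2$ and $\mu_+$ has no atoms, then by (1) the infimum of the false-negative rates that can be guaranteed efficiently is $\inf_{s\ge0}\mathbb E_{Z\sim\mu_+}[1-s(Z-T_\tau(\mu_-))]_+$.
- The NP-hardness of exact optimization (Zhang et al., 2018, Theorem 1) becomes the strongest possible constant gap. Fix $0<\varepsilon<\tau<1/2$. Given that some halfspace has $\mathrm{FPR}\le\varepsilon$ and $\mathrm{TPR}=1$, it is NP-hard to find one with $\mathrm{FPR}\le\tau$ and $\mathrm{TPR}\ge\varepsilon$. To see this, take $\mu_-=(1-\varepsilon)\delta_0+\varepsilon\delta_{1/\varepsilon}$ and $\mu_+=\delta_1$.

The restriction $\min\{\tau,\beta\}<1/2$ is natural. For data in general position, a ham-sandwich cut of a planar projection makes both rates about $1/2$.

### 2.1 Comparison to Earlier Results

**Optimality among convex methods.** Nemirovski and Shapiro (2006) showed that conditional value-at-risk is the least conservative member of a family of convex approximations of a chance constraint. Ben-David et al. (2012) showed that the hinge loss is optimal among convex losses up to a factor of two. Proposition 2 of Zhang et al. (2018) is of the same kind. Theorem 1 compares with all polynomial-time algorithms. Its easy half is standard, and is closely related to the reduced convex hulls of Bennett and Bredensteiner (2000).

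**Hardness of learning halfspaces.** Given that a halfspace has error $\varepsilon$, it is NP-hard to find one with error $1/2-\varepsilon$ (Guruswami and Raghavendra, 2009; Feldman et al., 2009). This extends to polynomial thresholds (Bhattacharyya et al., 2018) and to functions of a fixed number of halfspaces (Ghoshal and Saket, 2021). These results concern a single error rate, and they do not locate the point at which hardness begins. Our starting point is the subspace encoding of Smooth Label Cover and its Berry–Esseen analysis, due to Guruswami et al. (2016) and Briët et al. (2017). Lemma 1 is a scale-free form of their decoding argument. The new part is the construction that controls both error rates at once.

**Cost-sensitive learning.** Theorem 1 cannot be deduced from hardness of a weighted error. For $M>1$, let
$$\mu_-=(1-p)\delta_0+p\delta_M,\qquad \mu_+=(1-p)\delta_1+p\delta_{1-M},$$
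and let $pM<\tau=\beta<\min\{2pM,1/2\}$. A linear program finds $w$ with $\mathbb E[Z_w^-]_+\le pM$ and $\mathbb E[1-Z_w^+]_+\le pM$. A uniformly random threshold in $[0,1]$ then has both expected rates at most $pM$. So for every choice of costs, we can efficiently beat the weighted error of the target $(\tau,\beta)$. Yet $T_\tau(\mu_-)>1/2>B_\beta(\mu_+)$, so meeting both constraints with one halfspace is NP-hard.

## 3. Tolerance-Constrained Learning at the Threshold

We first extend the result from one operating point to the ROC curve. We then strengthen the promise made to the learner.

### 3.1 Optimal Ranking by Tail Means

For a simple profile $\nu$ and independent $Y^\pm\sim\nu_\pm$, define
$$\mathrm{ROC}_\nu(\alpha)=\max_t\{\Pr(Y^+>t):\Pr(Y^->t)\le\alpha\},\qquad \mathrm{AUC}(\nu)=\Pr(Y^+>Y^-).$$
We write $-\nu$ for the laws of $-Y^\pm$. For a vector $w$, the same symbols refer to its score laws. The ranking objective of Zhang et al. (2018) is $1-\mathrm{ROC}_w(\tau)$.

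Write $\nu\succeq\mu$ if every tail mean of $\nu$ is at least as good as that of $\mu$:
$$T_u(\nu_-)\le T_u(\mu_-)\quad\text{and}\quad B_u(\nu_+)\ge B_u(\mu_+)\qquad\text{for all }u\in(0,1].$$
For example, replacing a group of scores in one class by their mean gives such a $\nu$. The core of the paper is that a learner can be held to the performance of any such $\nu$.

**Proposition 2.** *Let $\nu\succeq\mu$ be simple profiles such that $\nu_-$ and $\nu_+$ have no common atom, and let $\varepsilon>0$. There is a polynomial-time map from SAT formulas to data sets with the following properties. If the formula is satisfiable, some $w^*$ meets $\mu$. If it is not, then for every $w$ there is a sign $\sigma\in\{\pm1\}$ with*
$$\mathrm{ROC}_w(\alpha)\le\mathrm{ROC}_{\sigma\nu}(\alpha+\varepsilon)+\varepsilon\quad\text{for all }0\le\alpha<\tfrac12-\varepsilon,$$
$$\mathrm{AUC}(w)\le\max\{\mathrm{AUC}(\sigma\nu),\tfrac12\}+\varepsilon .$$

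The idea is as follows. We divide each class into groups. On an unsatisfiable formula, any linear scorer gives a group its mean score plus Gaussian noise. The learner controls the size of this noise and can vary it across instances, which would let it imitate a randomized threshold. To prevent this, we lower a small fraction of the negative scores by large amounts, at many scales. This only helps $w^*$. For any other scorer, noise large enough to split a group is amplified until about half of the negatives are accepted.

The matching algorithm imposes stochastic dominance constraints, as in Dentcheva and Ruszczyński (2003). It finds $w$ such that
$$T_{j/n}(Z_w^-)\le T_{j/n}(\mu_-)\ \ (1\le j\le n),\qquad B_{i/m}(Z_w^+)\ge B_{i/m}(\mu_+)\ \ (1\le i\le m).\tag{3}$$

**Theorem 2.** *Let $\mu$ be a simple profile. Let $F$ be either the AUC, or a partial AUC $F(\nu)=\int_0^{1/2}\omega(\alpha)\,\mathrm{ROC}_\nu(\alpha)\,d\alpha$ with a measurable weight $0\le\omega\le1$. Put*
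$$F^*(\mu)=\inf\{F(\nu):\nu\text{ simple},\ \nu\succeq\mu\},$$
*and in the case of the AUC assume $F^*(\mu)\ge1/2$.*

*(a) If some $w^*$ meets $\mu$, then (3) yields in polynomial time a vector $w$ with $F(w)\ge F^*(\mu)$.*

*(b) Let $\varepsilon,\Delta>0$ be rational, and let $\mu^\Delta$ be $\mu$ with its negative law shifted up by $\Delta$. Given that some $w^*$ meets $\mu^\Delta$, it is NP-hard to find $w$ with $F(w)\ge F^*(\mu)+\varepsilon$.*

Thus a single linear program is optimal for all these measures at once. The arbitrarily small shift plays the role of the strict inequality in Theorem 1.

### 3.2 Two-Sided Knowledge of the Scores

Definition 1 allows $w^*$ to be better than the profile, and the proof of Theorem 1 uses this freedom. When $\tau$ is small, the easy negatives can serve the same purpose. Let $G$ be standard normal, and define $z_u$ by $\Pr(G>z_u)=u$.

**Theorem 3.** *Fix a rational $\beta\in(0,1)$, and consider finding a halfspace with $\mathrm{FPR}\le\tau$ and $\mathrm{FNR}\le\beta$.*

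*(a) (Rare difficult negatives.) Let $\kappa,\lambda,\mu_+$ be simple laws, where $\kappa$ is not a point mass and its support lies below that of $\lambda$. Fix a rational $u\in(0,1)$. Put $\mu_-=(1-p)\kappa+p\lambda$ and $\tau=up$, so that $T_\tau(\mu_-)=T_u(\lambda)$. If*
$$T_u(\lambda)>B_\beta(\mu_+)>\operatorname{mean}(\kappa),$$
*then for all small rational $p>0$ the problem is NP-hard, even if some $w^*$ has score laws exactly $\mu_-$ and $\mu_+$.*

*(b) (Binormal scores.) Fix $a\ne T_\beta(G)$, and let the rational $\tau>0$ be small enough. Suppose that some $w^*$ has score laws within 2-Wasserstein distance $\varepsilon$ of $N(0,1)$ and $N(z_\tau+a,1)$. If $a>T_\beta(G)$, then (2) solves the problem for all small $\varepsilon$. If $a<T_\beta(G)$, the problem is NP-hard for every $\varepsilon>0$.*

## 4. Theoretical Guarantees

The same threshold governs learning from samples. Definition 1 applies without change to class distributions $\mathbb P^\pm$ on $\mathbb R^d$.

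**Corollary 1.** *Fix $\mu,\tau,\beta$ as in Theorem 1 and a failure probability $\vartheta\in(0,1/3]$. Suppose that some $w^*$ meets $\mu$ under $\mathbb P^\pm$.*

*(a) If $T_\tau(\mu_-)<B_\beta(\mu_+)$, run (2) at a slightly smaller tolerance on $O(d)$ samples from each class. With probability at least $1-\vartheta$, its population rates are at most $\tau$ and $\beta$. The implied constant depends only on $\mu,\tau,\beta,\vartheta$.*

*(b) If $T_\tau(\mu_-)>B_\beta(\mu_+)$, no polynomial-time learner that outputs halfspaces has this guarantee with any polynomial number of samples, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

If $w^*$ itself has rates strictly below $\tau$ and $\beta$, exhaustive search needs only $O(d)$ samples on either side of the threshold. The barrier is therefore computational.

## 5. Worked Examples

### 5.1 The Price in Tolerance

Suppose that all positives share one score, and that a fraction $\tau_0$ of the negatives score at least as high. Then $w^*$ finds every positive at any tolerance above $\tau_0$. Table 1 gives the critical tolerance $\tau_c$ of Theorem 1. Above $\tau_c$, program (2) finds every positive. Below $\min\{\tau_c,1/2\}$, finding any constant fraction of them is NP-hard.

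| Negative scores | Positive score | $T_\tau(\mu_-)$ | $\tau_c/\tau_0$ |
|---|---|---|---|
| Uniform on $[0,1]$ | $1-\tau_0$ | $1-\tau/2$ | $2$ |
| Exponential | $\ln(1/\tau_0)$ | $1+\ln(1/\tau)$ | $e$ |
| Pareto, index $\alpha>1$ | $\tau_0^{-1/\alpha}$ | $\frac{\alpha}{\alpha-1}\tau^{-1/\alpha}$ | $(\frac{\alpha}{\alpha-1})^\alpha$ |
| $(1-\tau_0)\delta_0+\tau_0\delta_M$, $M>1$ | $1$ | $M\min\{1,\tau_0/\tau\}$ | $M$ |

*Table 1: The factor by which polynomial time inflates the tolerance.*

The first row is the calculation behind the $2\tau$ heuristic. In the worst case, no efficient linear method recovers this factor of two.

### 5.2 The Price in Missed Positives

In the binormal model, $w^*$ has false-negative rate $\beta_0=\Pr(G>a)$ at tolerance $\tau$. As $\tau\to0$, the best efficiently guaranteed rate $\beta$ solves $T_\beta(G)=a$. The rates $\beta_0\approx0.21$, $0.040$ and $0.0038$ correspond to $\beta=0.5$, $0.1$ and $0.01$. Since $T_\beta(G)=z_\beta+(1+o(1))/z_\beta$ as $\beta\to0$, the ratio $\beta/\beta_0$ tends to $e$.

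## 6. Proofs and Technical Details

This section contains the deferred proofs.

**Notation.** We write $[D]=\{1,\dots,D\}$. The letter $G$, with or without an index, denotes an independent standard normal variable. A vector $y$ is *$\eta$-flat* if $\|y\|_\infty\le\eta\|y\|_2$.

### 6.1 Basis Vectors versus Flat Vectors

We use the following theorem of Guruswami et al. (2016), in the form given by Briët et al. (2017, Theorem 2.1 of the arXiv version).

**Smooth Label Cover.** An instance is a connected regular graph $(V,E)$ with a map $\pi_{e,v}:[D]\to[D']$ for each edge $e$ and endpoint $v$. A labeling $f:V\to[D]$ satisfies $e=uv$ if $\pi_{e,u}(f(u))=\pi_{e,v}(f(v))$. For every $\zeta>0$ there is $t$, and then for every $\gamma>0$ there are $D,D'$, such that it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three further properties:

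1. For each $v$ and each pair $i\ne i'$, we have $\pi_{e,v}(i)=\pi_{e,v}(i')$ for at most a $\gamma$ fraction of the edges $e$ at $v$.
2. Every preimage $\pi_{e,v}^{-1}(j)$ has at most $t$ elements.
3. Any $\alpha$ fraction of the vertices induces at least an $\alpha^2/2$ fraction of the edges.

**Lemma 1.** *For every $\eta\in(0,1)$ there are a constant $D$ and a polynomial-time map from SAT formulas to families of matrices $A_v\in\mathbb Q^{D\times d}$, $v\in V$, such that:*

1. *The sum of the coordinates of $A_vw$ is a number $S=S(w)$ that does not depend on $v$.*
2. *If the formula is satisfiable, there is $w^*$ for which every $A_vw^*$ is a standard basis vector.*
3. *If it is not, then for every $w$, the vector $A_vw$ is $\eta$-flat for at least a $1-\eta$ fraction of the $v$.*

*Proof.* Take $\zeta=\eta^6/324$, the corresponding $t$, and $\gamma=\zeta/t^4$. Let $W$ be the subspace of all $(y_v)_{v\in V}\in(\mathbb R^D)^V$ with
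$$\sum_{i\in\pi_{e,u}^{-1}(j)}y_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}y_v(i)\qquad\text{for all }e=uv,\ j\in[D'].\tag{4}$$
Let $A_vw$ be block $v$ of the orthogonal projection of $w$ onto $W$. Summing (4) over $j$ and using connectivity gives claim 1. The indicator vectors of a satisfying labeling give claim 2.

For claim 3, suppose that $y\in W$ and that the set $U$ of vertices with $y_v$ not $\eta$-flat has $|U|>\eta|V|$. For $v\in U$, put $\rho_v=\|y_v\|_2>0$ and
$$I_v=\{i:|y_v(i)|\ge\eta\rho_v/3\},\qquad I_v'=\{i:|y_v(i)|\ge\eta\rho_v/(3t)\}.$$
Then $1\le|I_v|\le9/\eta^2$ and $|I_v'|\le9t^2/\eta^2$.

Call an edge inside $U$ *clean* if both of its maps are injective on the corresponding sets $I'$. By property 1, injectivity at $v$ fails for at most a $\gamma|I'_v|^2/2$ fraction of the edges at $v$. So at most $81\gamma t^4\eta^{-4}|E|=\eta^2|E|/4$ edges inside $U$ are not clean. By property 3, at least $\eta^2|E|/4$ edges are clean.

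Let $e=uv$ be clean, with its endpoints named so that $\rho_u\ge\rho_v$. Pick $i$ with $|y_u(i)|>\eta\rho_u$, and let $j=\pi_{e,u}(i)$. The other preimages of $j$ at $u$ lie outside $I_u'$. Hence both sides of (4) exceed $2\eta\rho_u/3\ge2\eta\rho_v/3$ in absolute value. At $v$, the preimages outside $I_v'$ contribute at most $\eta\rho_v/3$, and at most one preimage lies in $I_v'$. That preimage must therefore exist and belong to $I_v$.

Now label each $v\in U$ by a uniformly random element of $I_v$. Each clean edge is satisfied with probability at least $\eta^4/81$. So some labeling satisfies at least an $\eta^6/324=\zeta$ fraction of the edges, and the formula is satisfiable. ∎

### 6.2 The Gaussian Model

For a simple law $\lambda$, define the random point
$$X(\lambda)=A_v^\top\xi,$$
where $v\in V$ is uniform and $\xi\in\mathbb Q^D$ has independent coordinates of law $\lambda$. Each class in our reductions is a fixed rational mixture of sums of a fixed number of independent points of this form. Listing all outcomes with their multiplicities gives a data set of polynomial size.

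On a satisfiable formula, $w^{*\top}X(\lambda)$ has law exactly $\lambda$. For an arbitrary $w$, put $\rho_v=\|A_vw\|_2$. The *Gaussian model* of $w$ replaces each term $w^\top X(\lambda)$ by
$$\operatorname{mean}(\lambda)\,S+\operatorname{sd}(\lambda)\,\rho_v\,G,$$
with a fresh uniform $v$ and a fresh $G$ for each term.

**Lemma 2.** *On an unsatisfiable formula, for all $w$ and $b$, the true FPR and TPR differ from those of the Gaussian model by at most $C\eta$, and the AUC differs by at most $2C\eta$. The constant $C$ depends only on the laws and the number of summands, and not on $\eta$ or $D$.*

*Proof.* Fix $v$ with $y=A_vw$ $\eta$-flat. The score $y^\top\xi$ has the same mean and variance as its replacement. If this variance is zero, the two are equal. Otherwise, the Berry–Esseen theorem bounds their Kolmogorov distance by
$$\frac{\sum_i|y(i)|^3}{\rho_v^3}\cdot\frac{\mathbb E|\xi_1-\operatorname{mean}(\lambda)|^3}{\operatorname{sd}(\lambda)^3},$$
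and the first factor is at most $\eta$. The remaining $v$ have probability at most $\eta$. Kolmogorov distance is subadditive over independent sums and convex under mixtures, which gives the claim for the two rates. For the AUC, replace one class at a time. ∎

In what follows, $\eta$ is always chosen last.

### 6.3 Proof of Proposition 2

**Lemma 3.** *If $\nu\succeq\mu$ are simple, there are simple laws $\lambda_y^\pm$ of mean $y$, one for each atom $y$ of $\nu_\pm$, with the following property. The mixture $\sum_y\nu_-(y)\lambda_y^-$ is stochastically at most $\mu_-$, and $\sum_y\nu_+(y)\lambda_y^+$ is stochastically at least $\mu_+$.*

*Proof.* The inequalities $T_u(\nu_-)\le T_u(\mu_-)$ say that $\nu_-$ precedes $\mu_-$ in the increasing convex order. By Strassen's theorem, there is then a coupling of $Y\sim\nu_-$ and $Z\sim\mu_-$ with $\mathbb E[Z\mid Y]\ge Y$ (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 4.A). Such couplings form a rational polytope, so one of them is rational. Let $\lambda_y^-$ be the law of $Z-(\mathbb E[Z\mid Y]-Y)$ given $Y=y$. The positive class is handled by reflection. ∎

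**Constants.** Put $\theta=\varepsilon/8$, where we may assume $\varepsilon<1/2$. Choose the following in order:

- a rational $\Delta\in(0,1]$ such that any two atoms of $\nu$, from either class, are more than $4\Delta$ apart;
- $M\ge1$ bounding every $|y|$ and every $\operatorname{sd}(\lambda_y^\pm)$;
- $c\ge1$ with $\Pr(|G|>c)\le\theta$, and $M'=(M+1)Mc/\Delta+Mc$;
- integers $L$ and $r$ with $1/L\le\theta$ and $(1-\theta)^r\le\theta$;
- an integer $K\ge\max\{c(2M+3)/(\Delta\theta),\ 2M'/\theta\}$.

For $\ell\in[L]$, let $J_\ell$ be the law of mean $-\Delta/r$ supported on the two points $0$ and $-(\Delta/r+rK^{2\ell}/\Delta)$. Its standard deviation is $K^\ell$.

**The data.** A positive point is $X(\lambda^+_{Y^+})$ with $Y^+\sim\nu_+$. For a negative point, draw $Y^-\sim\nu_-$ and a uniform level $\ell\in[L]$, and add $r$ independent copies of $X(J_\ell)$ to $X(\lambda^-_{Y^-})$.

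On a satisfiable formula, $w^*$ meets $\mu$, by Lemma 3 and because $J_\ell$ is supported on $(-\infty,0]$.

**Unsatisfiable formulas.** Fix $w$. Its scores in the Gaussian model can be written as
$$Z^+=Y^+S+N^+,\qquad Z^-=(Y^--\Delta)S+N^-+K^\ell R\,G .$$
Here $|N^\pm|\le M\rho_{v^\pm}|G^\pm|$ and $R^2=\sum_{i=1}^r\rho_{v_i}^2$, with all vertices independent and uniform. The variables $\ell,R,G$ are independent of each other and of $Y^\pm,N^\pm$.

Choose $\bar\rho\ge0$ with $\Pr_v(\rho_v>\bar\rho)\le\theta\le\Pr_v(\rho_v\ge\bar\rho)$. Then
$$\Pr(|N^\pm|>Mc\bar\rho)\le2\theta,\qquad \Pr(R<\bar\rho)\le\theta.\tag{5}$$

We claim that there is a sign $\sigma$ such that, in the model,
$$\mathrm{AUC}\le\max\{\mathrm{AUC}(\sigma\nu),\tfrac12\}+6\theta,\tag{6}$$
and every threshold $b$ satisfies one of the following:

- (A) $\mathrm{TPR}\le2\theta$.
- (B) $\mathrm{FPR}\ge\frac12-4\theta$.
- (C) For some $t$, both $\mathrm{TPR}\le\Pr(\sigma Y^+>t)+2\theta$ and $\mathrm{FPR}\ge\Pr(\sigma Y^->t)-4\theta$.

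**Case 1: $S=0$ and $\bar\rho=0$.** Both scores are symmetric about zero, which gives (6). Also $Z^+=0$ with probability at least $1-\theta$. So (A) holds for $b\ge0$, and (B) holds for $b<0$.

**Case 2: $Mc\bar\rho>\Delta|S|$.** Here $\bar\rho>0$. By (5) and the choice of $M'$, each of the events
$$Z^+\le M'\bar\rho,\qquad Z^-\ge-M'\bar\rho+K^\ell RG$$
has probability at least $1-2\theta$. If $R\ge\bar\rho$ and $G>\theta$, then $K^\ell RG>2M'\bar\rho$. Since $\Pr(G>\theta)\ge\frac12-\theta$, we obtain
$$\Pr(Z^->M'\bar\rho)\ge\tfrac12-4\theta .$$
Thus (A) holds for $b\ge M'\bar\rho$, and (B) holds for all other $b$. The AUC is at most $\frac12+6\theta$.

**Case 3: $S\ne0$ and $Mc\bar\rho\le\Delta|S|$.** Rescale $w$ and $b$ so that $|S|=1$, and let $\sigma=S$. By (5), each of $|N^\pm|\le\Delta$ holds with probability at least $1-2\theta$.

Call the pair $(\ell,R)$ *quiet* if $K^\ell R\le\Delta/c$, and *loud* if $K^\ell R\ge(2M+3)/\theta$. By the choice of $K$, for each $R$ at most one level is neither. So the pair is quiet or loud with probability at least $1-\theta$.

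We have
$$\mathrm{TPR}\le\Pr(\sigma Y^+>b-\Delta)+2\theta,\tag{7}$$
which gives (A) when $b>M+1$. Suppose now that $b\le M+1$. Then
$$\mathrm{FPR}\ge\Pr(\sigma Y^-+K^\ell RG>b+2\Delta)-2\theta .$$
Given a quiet pair, the probability on the right is at least $\Pr(\sigma Y^->b+3\Delta)-\theta$. Given a loud pair, it is at least $\Pr(G>\theta)\ge\frac12-\theta$, because $b+2\Delta-\sigma Y^-\le2M+3$. Therefore
$$\mathrm{FPR}\ge\min\{\Pr(\sigma Y^->b+3\Delta),\tfrac12\}-4\theta.\tag{8}$$

If the minimum in (8) is $\frac12$, then (B) holds. Otherwise, note that the interval $(b-\Delta,b+3\Delta]$ contains at most one atom of $\sigma\nu$. If it contains no atom of the positive class, (7) and (8) give (C) with $t=b+3\Delta$. If it contains one, then it contains no atom of the negative class, and they give (C) with $t=b-\Delta$.

For (6), we have
$$\mathrm{AUC}\le\Pr\big(\sigma(Y^+-Y^-)+3\Delta>K^\ell RG\big)+4\theta .$$
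Given a quiet pair, this probability is at most $\mathrm{AUC}(\sigma\nu)+\theta$, since $|Y^+-Y^-|>4\Delta$. Given a loud pair, it is at most $\Pr(G<\theta)\le\frac12+\theta$. The remaining pairs contribute at most $\theta$. This proves the claim.

Finally, choose $\eta$ with $C\eta\le\theta$ and apply Lemma 2. Inequality (6) gives the stated bound on the AUC. If the true FPR is at most $\alpha<\frac12-\varepsilon$, then (B) is impossible. Each of (A) and (C) bounds the true TPR by $\mathrm{ROC}_{\sigma\nu}(\alpha+5\theta)+3\theta$. ∎

### 6.4 Proof of Theorem 1

Part (a) is Proposition 1. For part (b), first let $\tau<1/2$ and allow unions of $N$ halfspaces. By continuity, there are rationals $\tau'\in(\tau,1/2)$ and $\beta'\in(\beta,1)$ with $T_{\tau'}(\mu_-)>B_{\beta'}(\mu_+)$.

We may assume that $\mu$ is simple. Indeed, let $q$ be the quantile function of $\mu_-$, extended to $1$ by its finite limit, and put
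$$q_j(u)=\big\lfloor j\,q(\lceil ju\rceil/j)\big\rfloor/j .$$
Then $q(1)-1\le q_j\le q$, and $q_j\to q$ almost everywhere. So the tail means converge by dominated convergence. Round $\mu_+$ upwards in the same way. For large $j$ the strict inequality persists, and any vector that meets the rounded profile meets $\mu$.

Let $h_-=T_{\tau'}(\mu_-)$. Let $\lambda$ be the law of the bottom $\beta'$ fraction of $\mu_+$, and let $h_+<h_-$ be its mean. Choose a rational $y_0$ below both $h_+$ and the support of $\mu_-$. Put
$$\nu_-=\tau'\delta_{h_-}+(1-\tau')\delta_{y_0},\qquad \nu_+=\delta_{h_+}.$$
Then $\nu\succeq(\mu_-,\lambda)$. Since $y_0<h_+<h_-$ and $\tau'<1/2$, both $\mathrm{ROC}_\nu$ and $\mathrm{ROC}_{-\nu}$ vanish on $[0,\tau')$.

Apply Proposition 2 to $\nu$ and $(\mu_-,\lambda)$, with $\varepsilon<\tau'-\tau$ so small that $\beta'(1-N\varepsilon)>\beta$. Call the resulting positives *difficult*, and give them total weight $\beta'$. Give the remaining weight to $X(\delta_{y_1})$, where $y_1$ is the largest atom of $\mu_+$.

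On a satisfiable formula, $w^*$ meets $\mu$. On an unsatisfiable formula, consider a union of $N$ halfspaces with $\mathrm{FPR}\le\tau$. Each of these halfspaces has $\mathrm{FPR}\le\tau$, so it accepts at most an $\varepsilon$ fraction of the difficult positives. The union therefore has $\mathrm{FNR}\ge\beta'(1-N\varepsilon)>\beta$. Running a polynomial-time algorithm and checking its output would thus decide SAT.

Now let $\beta<1/2$. Exchange the two classes, reflect both laws, and exchange $\tau$ and $\beta$. This preserves the hypothesis of (b). On a finite data set, the complement of an intersection of $N$ halfspaces agrees with a union of $N$ halfspaces. So the first case applies. ∎

### 6.5 Proof of Theorem 2

(a) By (1), system (3) is a linear program of polynomial size, and $w^*$ is feasible. Let $w$ be a rational solution. The function $u\mapsto uT_u(Z_w^-)$ is linear between consecutive points $j/n$, while $u\mapsto uT_u(\mu_-)$ is concave. Both vanish at $0$, so the inequalities in (3) extend to all $u$. The positive class is symmetric. Hence the score laws of $w$ form a simple profile $\succeq\mu$, and $F(w)\ge F^*(\mu)$.

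(b) Choose a simple $\nu\succeq\mu$ with $F(\nu)\le F^*(\mu)+\varepsilon/2$. Shift $\nu_-$ up by a positive rational that is at most $\Delta$ and smaller than all gaps between distinct atoms. Now $\nu\succeq\mu^\Delta$, and the classes share no atom. The ROC curve and the AUC are unchanged, because ties already counted as errors.

For the AUC, we have $\mathrm{AUC}(\nu)\ge\frac12\ge\mathrm{AUC}(-\nu)$. Proposition 2 with accuracy $\varepsilon/4$ gives the result.

For a partial AUC, also move the bottom half of the mass of $\nu_-$ to a rational point below all atoms. This preserves $\nu\succeq\mu^\Delta$ and the values of $\mathrm{ROC}_\nu$ on $[0,1/2)$. It also makes $\mathrm{ROC}_{-\nu}$ vanish there. Apply Proposition 2 with accuracy $\varepsilon'=\min\{\varepsilon,1\}/8$. Since $\mathrm{ROC}_\nu$ is non-decreasing with values in $[0,1]$,
$$\int_0^{1/2-\varepsilon'}\big(\mathrm{ROC}_\nu(\alpha+\varepsilon')-\mathrm{ROC}_\nu(\alpha)\big)\,d\alpha\le\varepsilon' .$$
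On an unsatisfiable formula, every $w$ therefore has $F(w)\le F(\nu)+3\varepsilon'<F^*(\mu)+\varepsilon$. ∎

### 6.6 Proof of Theorem 3

Both parts follow from one lemma, in which a component $\kappa$ of the negative law takes the place of the laws $J_\ell$.

**Lemma 4.** *Let*
$$\mu_-=\tau'\lambda_-+p_0\kappa+(1-\tau'-p_0)\lambda_-',\qquad \mu_+=\beta'\lambda_++(1-\beta')\lambda_+'$$
*be rational mixtures of simple laws. Let $\kappa,\lambda_+,\lambda_-$ have means $h_0<h_+<h_-$, and let $\operatorname{sd}(\lambda_\pm)\le s$. Suppose that for some $\theta\in(0,1/2)$ and $g>0$,*
$$\tau<(1-2\theta)\tau',\qquad \beta<(1-2\theta)\beta',\qquad \tau<\theta p_0\Pr(G>g),\tag{9}$$
$$g\operatorname{sd}(\kappa)\,(h_--h_+)>z_\theta\, s\,(h_-+h_+-2h_0).\tag{10}$$
*Then it is NP-hard to find a halfspace with $\mathrm{FPR}\le\tau$ and $\mathrm{FNR}\le\beta$, given that some $w^*$ has score laws exactly $\mu_-$ and $\mu_+$.*

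*Proof.* In each class, draw a component $\lambda$ according to its weight and output $X(\lambda)$. On a satisfiable formula, $w^*$ has the required laws.

Choose $\eta$ so that (9) still holds with $\tau+C\eta$ and $\beta+C\eta$ on the left. Suppose that the formula is unsatisfiable but $(w,b)$ attains both rates. We work in the Gaussian model, where the rates are at most $\tau+C\eta$ and $\beta+C\eta$.

Call $v$ *calm* if $b-h_0S\ge g\operatorname{sd}(\kappa)\rho_v$. At any other vertex, a negative from $\kappa$ is accepted with probability at least $\Pr(G>g)$. By the last inequality in (9), more than a $1-\theta$ fraction of the vertices are calm.

Put $h=(h_-+h_+)/2$ and $Q=(b-h_0S)/(h-h_0)$. A calm vertex exists, so $Q\ge0$. By (10), every calm $v$ satisfies
$$z_\theta s\rho_v\le\tfrac12(h_--h_+)Q .$$

**Case 1: $Q\ge S$.** For calm $v$,
$$b-h_+S=(h-h_0)Q-(h_+-h_0)S\ge(h-h_+)Q\ge z_\theta s\rho_v .$$
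So a positive from $\lambda_+$ at a calm vertex is rejected with probability at least $1-\theta$. This gives $\mathrm{FNR}\ge(1-\theta)^2\beta'$, contradicting (9).

**Case 2: $Q<S$.** For calm $v$,
$$h_-S-b=(h_--h_0)S-(h-h_0)Q>(h_--h)Q\ge z_\theta s\rho_v .$$
So a negative from $\lambda_-$ at a calm vertex is accepted with probability at least $1-\theta$. This gives $\mathrm{FPR}\ge(1-\theta)^2\tau'$, again contradicting (9). ∎

**Part (a).** Choose rationals $u'\in(u,1)$ and $\beta'\in(\beta,1)$ with $T_{u'}(\lambda)>B_{\beta'}(\mu_+)$. Let $\lambda_-$ be the top $u'$ fraction of $\lambda$, and let $\lambda_+$ be the bottom $\beta'$ fraction of $\mu_+$. Put $\tau'=u'p$ and $p_0=1-p$.

The first two inequalities in (9) hold for small $\theta$, independently of $p$. Since $\operatorname{sd}(\kappa)>0$, inequality (10) then holds for large $g$. The last inequality in (9) holds for all small $p$.

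**Part (b).** As $\tau\to0$, each of $z_{2\tau}$, $T_\tau(G)$ and $T_{2\tau}(G)$ equals $z_\tau+o(1)$. The bottom $\beta$ fraction of $N(z_\tau+a,1)$ has mean $z_\tau+a-T_\beta(G)$.

If $a>T_\beta(G)$, the condition of Proposition 1 therefore holds for the two normal laws when $\tau$ is small. Tail means are continuous in Wasserstein distance, so for small $\varepsilon$ it also holds for the score laws of $w^*$.

Now let $a<T_\beta(G)$. Fix rationals $\beta'\in(\beta,1)$ and $\theta\in(0,1/4)$ with $a<T_{\beta'}(G)$ and $\beta<(1-2\theta)\beta'$. Put $\tau'=2\tau$, $p_0=7\tau/\theta$ and $g=s=1$. Then (9) holds, since $\Pr(G>1)>1/7$.

Let $\lambda_-$ be the top $2\tau$ fraction of $N(0,1)$, and let $\lambda_+$ be the bottom $\beta'$ fraction of $N(z_\tau+a,1)$. These truncated normal laws have variance below $1$. The difference $h_--h_+$ tends to the positive constant $T_{\beta'}(G)-a$.

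Let $\kappa$ be the mixture of $N(0,1)$ conditioned on $[h_+-2,h_+-1]$, with weight $1-1/z_\tau$, and $N(0,1)$ conditioned on $[-1,0]$, with weight $1/z_\tau$. For small $\tau$, these two intervals and the support of $\lambda_-$ are disjoint. The normal mass of each interval, divided by $\tau$, tends to infinity. So $N(0,1)$ has a decomposition of the form in Lemma 4. Moreover,
$$h_+-3\le h_0\le h_+-1,\qquad \operatorname{sd}(\kappa)^2\ge\frac1{z_\tau}\Big(1-\frac1{z_\tau}\Big)(h_+-2)^2\to\infty .$$
Hence (10) holds for small $\tau$.

Finally, replace the five components by simple laws that are close to them in 2-Wasserstein distance. Means and variances change arbitrarily little, so the strict inequalities persist. The mixtures stay within $\varepsilon$ of the two normal laws, and Lemma 4 applies. ∎

### 6.7 Proof of Corollary 1

(a) Choose rationals $\tau_1<\tau$ and $\beta_1<\beta$ with $T_{\tau_1}(\mu_-)<B_{\beta_1}(\mu_+)$. Fix optimizers $a$ and $c$ in (1) for these two quantities. Couple the sample scores of $w^*$ with independent draws from $\mu_\pm$, so that negative scores lie below their draws and positive scores above theirs. By the law of large numbers, the empirical scores satisfy $T_{\tau_1}<B_{\beta_1}$ with probability at least $1-\vartheta/2$, once the sample sizes exceed a constant independent of $d$.

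Apply Proposition 1 at tolerance $\tau_1$, with the empirical score laws as the profile. The output has empirical rates at most $\tau_1$ and $\beta_1$. Halfspaces have VC dimension $d+1$. So with probability at least $1-\vartheta/2$, all population rates are within $O\big(\sqrt{(d+\log(1/\vartheta))/\min\{m,n\}}\big)$ of the empirical ones.

(b) Run the learner on the uniform distributions over the two classes constructed in Section 6.4, and check its output. ∎

## 7. Conclusion

In this paper, we determined how well a linear classifier can be trained in polynomial time under a false-positive tolerance, in terms of the score distributions of a good scorer. The answer is a comparison of two tail means, and the top-$k$ relaxation attains it. Matching all tail means is likewise optimal for AUC and partial AUC.

These are worst-case results, so they do not rule out gains from heuristics on particular data. They do show that a better guarantee must use something more, such as randomized predictions, richer nonlinear scorers, norm bounds, or assumptions on the features. Two cases remain open: equality in Theorem 1, and exactly known score laws at a fixed tolerance.

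## References

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.

A. Bhattacharyya, S. Ghoshal, and R. Saket. Hardness of learning noisy halfspaces using polynomial thresholds. *COLT*, 2018.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017. arXiv:1412.4413.

M. A. Davenport, R. G. Baraniuk, and C. D. Scott. Tuning support vector machines for minimax and Neyman–Pearson classification. *IEEE TPAMI*, 32, 2010.

D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14, 2003.

V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39, 2009.

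G. Gasso, A. Pappaioannou, M. Spivak, and L. Bottou. Batch and online learning algorithms for nonconvex Neyman–Pearson classification. *ACM TIST*, 2, 2011.

S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. *STOC*, 2021. arXiv:1911.06358.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39, 2009.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.

L. J. Hong, Z. Hu, and L. Zhang. Conditional value-at-risk approximation to value-at-risk constrained programs: a remedy via Monte Carlo. *INFORMS Journal on Computing*, 26, 2014.

Y. Huang. Tightening control in Neyman–Pearson linear classification. arXiv:2607.03590, 2026.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17, 2006.

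P. Rigollet and X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 12, 2011.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

C. Scott and R. Nowak. A Neyman–Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 51, 2005.

M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

X. Tong. A plug-in approach to Neyman–Pearson classification. *JMLR*, 14, 2013.

A. Zhang, N. Li, J. Pu, J. Wang, J. Yan, and H. Zha. $\tau$-FPL: Tolerance-constrained learning in linear time. *AAAI*, 2018. arXiv:1801.04701.
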